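# Block Coordinate Gradient Coding with Minimum Computation and Minimum Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known gradient codes that tolerate $s$ stragglers shorten the workers' messages by a factor $m$ at the price of raising the computation load from $s+1$ to $s+m$. Block coordinate gradient coding charges computation per partial derivative, and we ask whether this price is necessary in its model. Consider $N$ workers that each store $d$ of $N$ data subsets in cyclic order. For every $1\le s<d$ and $N\ge7d$, we construct an explicit code that attains both the minimum load $s+1$ and the maximum compression factor $d-s$, with no divisibility condition. With a converse that allows coding across blocks, this determines the minimum upload of linear block coordinate gradient coding at unchanged runtime. Some restriction on $d$ is necessary: over all $N\ge d$, as $d\to\infty$, minimum computation costs a worst-case factor $1+\Theta(1/s)$ in communication. For placements other than the cyclic one, the factor can be unbounded.

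## I. Introduction

An iteration of distributed gradient descent is delayed by slow workers, called *stragglers*, and by the upload of long gradient vectors. Gradient coding [2] addresses the first problem. Each worker processes $s+1$ data subsets, and the master can ignore any $s$ workers. Wang, Cui, Li, Zou and Xiong [1] introduced block coordinate gradient coding (BCGC), in which $s$ varies across blocks of coordinates so that partial stragglers also contribute. In both schemes, each worker uploads as many symbols as the gradient has coordinates.

Communication-efficient gradient codes address the second problem. Ye and Abbe [3] showed that linear codes with $d$ subsets per worker can shorten the messages by a factor $m$ exactly when $d\ge s+m$. This tradeoff has since been obtained from maximum distance separable (MDS) codes when $d\mid N$ [4], and extended to arbitrary placements [5], partial stragglers [6], and several linear demands [7]. These works treat the gradient on a subset as an indivisible task, an assumption made explicit in [8]. Compression therefore increases the number of gradients computed.

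In the model of [1], computing time is proportional to the number of partial derivatives evaluated, so storing a subset and computing on it are different costs. This suggests a question: *how short can the messages of BCGC be if no worker computes more than it does in [1]?* The two costs have been separated for MapReduce [9], [10], but we know of no answer for gradient coding. When $d\mid N$, an optimal code is obtained by using a systematic MDS code in [4] and rotating the workers' roles; compare the balanced sparse generator matrices of [11]. We claim no novelty for that code. The difficulty lies in $d\nmid N$, where no periodic assignment of roles closes up around the cycle.

First, we describe codes by labels attached to the workers. Then, we formulate the upload minimization problem and prove a lower bound. Next, we attain the bound for all $N\ge7d$, using a sequence of labels that permutes the roles without ever increasing the load. Finally, we give an approximate solution for the remaining parameters, show that its worst-case loss has the right order, and treat other placements.

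## II. System Setting

There are $N$ workers and $N$ data subsets $\mathcal D_1,\dots,\mathcal D_N$, with indices taken modulo $N$. As in [1], worker $n$ stores $\mathcal D_n,\dots,\mathcal D_{n+d-1}$, where $1\le d\le N$. Thus $\mathcal D_i$ is held by the *window* $H_i=\{i-d+1,\dots,i\}$.

For $l\in[L]=\{1,\dots,L\}$, let $g_i(l)$ be the $l$-th partial derivative of the loss on $\mathcal D_i$. The master wants $g(l)=\sum_i g_i(l)$ for all $l$. Since the loss is arbitrary, the $g_i(l)$ are treated as free real variables. Evaluating one takes $\eta$ CPU cycles, and the workers' cycle times in increasing order are $T_{(1)},\dots,T_{(N)}$. Encoding and decoding costs are neglected. This is the cost model of [1]. It does not describe backpropagation, where coordinates share much of their work.

BCGC partitions the coordinates into blocks of sizes $\mathbf x=(x_0,\dots,x_{d-1})$ and protects block $s$ against $s$ stragglers. Its runtime is

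$$\hat\tau(\mathbf x,\mathbf T)=\eta\max_{0\le s<d}\ T_{(N-s)}\sum_{t=0}^s(t+1)x_t. \tag{1}$$

We call a scheme *admissible* for $\mathbf x$ if it runs in stages $s=0,\dots,d-1$ and satisfies the following conditions.

1. In stage $s$, each worker evaluates a predetermined set of at most $(s+1)x_s$ derivatives from block $s$ on its stored subsets.
2. It then uploads predetermined linear combinations of the derivatives it has evaluated so far.
3. The master can recover the gradient whenever, for every $s$, at most $s$ workers have not completed stage $s$.

By time (1), the $N-s$ fastest workers have completed stage $s$. Hence every admissible scheme has runtime at most (1) for every $\mathbf T$. Its *upload* is the largest total number of symbols sent by a worker. BCGC is admissible with upload $L$.

## III. Coding Across Coordinates

A *base code* of tolerance $s$ and order $m$ is a linear code for $m$ coordinates in which each worker uploads one symbol, each derivative is evaluated by at most $s+1$ workers, and any $N-s$ uploads determine the gradient. Its loads need not be balanced.

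**Lemma 1 (Load Balancing).** Given such a base code, a block of $x$ coordinates can be protected against $s$ stragglers with at most $(s+1)x$ evaluations and $x/m+2N$ uploaded symbols per worker. If $Nm\mid x$, then $x/m$ symbols suffice.

*Proof.* Give each of the $N$ cyclic shifts of the base code $\lfloor x/N\rfloor$ coordinates. Cut these into batches of size $m$, padding the last batch with zeros in the same way for every shift. Each worker plays each role once. It therefore makes at most $N(s+1)$ evaluations for the $N$ coordinates that occupy the same position in the $N$ shifts, and it uploads $N\lceil\lfloor x/N\rfloor/m\rceil$ symbols in all. Use the cyclic code of [2] for the fewer than $N$ remaining coordinates. ∎

To construct base codes, we give worker $n$ a *label* consisting of a node $\alpha_n\in\mathbb R$ and a vector $v_n\in\mathbb R^m$. Workers with equal nodes must have equal vectors. A set $S$ of $s+1$ workers with distinct nodes *serves* coordinate $l$ if the divided difference

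$$\Delta(S)=\sum_{n\in S}\frac{v_n}{\prod_{k\in S\setminus\{n\}}(\alpha_n-\alpha_k)} \tag{2}$$

is a nonzero multiple of the unit vector $e_l$.

**Lemma 2 (Codes from Labels).** If every window contains a serving set for every $l\in[m]$, then a base code of tolerance $s$ and order $m$ exists.

*Proof.* For each $(i,l)$, choose $S\subseteq H_i$ serving $l$. The weights in (2) annihilate polynomials of degree less than $s$. Rescaling them gives coefficients $c_{i,l,n}$, supported on $S$, with

$$\sum_n c_{i,l,n}\alpha_n^k=0\quad(0\le k<s),\qquad \sum_n c_{i,l,n}v_n=e_l.$$

Worker $n$ uploads $y_n=\sum_{i,l}c_{i,l,n}g_i(l)$. Then

$$\sum_n y_n\alpha_n^k=0\quad(0\le k<s),\qquad \sum_n y_nv_n=\sum_l g(l)e_l. \tag{3}$$

These equations involve the uploads only through the sums $Y_\alpha=\sum_{n:\alpha_n=\alpha}y_n$. With $s$ stragglers, at most $s$ of these sums are unknown. The first $s$ equations form a Vandermonde system that determines them, and the last equation gives the gradient. ∎

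The motivating example of [1] has $N=4$, $d=3$ and $\mathbf x=(0,2,2)$. For its two coordinates of tolerance one, take distinct nodes and the vectors $0,e_1,e_1+e_2,e_2$. Put

$$A=g_2(1)+g_3(1),\quad B=g_4(1)+g_1(1),\quad C=g_3(2)+g_4(2),\quad E=g_1(2)+g_2(2).$$

The four uploads are $-A-E$, $A-C$, $B+C$ and $E-B$. They sum to zero, and $g(1)=y_2+y_3$, $g(2)=y_3+y_4$. Each worker makes four evaluations for this block, as in [1], but sends one symbol instead of two.

## IV. Upload Optimization

**Problem 1 (Upload Minimization).** Find the minimum upload $U^*(\mathbf x)$ of a scheme admissible for $\mathbf x$.

The following bound extends the single-block cut-set argument of [3], [5].

**Theorem 1 (Lower Bound for Problem 1).** For all $N$, $d$ and $\mathbf x$,

$$U^*(\mathbf x)\ \ge\ U_0(\mathbf x):=\frac{\lceil N/d\rceil}{N}\,x_0+\sum_{s=1}^{d-1}\frac{x_s}{d-s}.$$

*Proof.* Let $R_t$ be the number of symbols uploaded in stage $t$, averaged over all workers. The upload is at least $\sum_tR_t$.

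Block $0$ has $Nx_0$ derivatives and a total budget of $Nx_0$ evaluations, so each is evaluated exactly once. Let worker $n$ complete only stage $0$, and let the others complete all stages. For each coordinate of block $0$ on which $n$ works, keep one derivative evaluated by $n$ as a free variable. Set all other derivatives to zero. Only $n$ sends anything nonzero, so it sends at least as many symbols in stage $0$ as there are such coordinates. Each coordinate needs at least $\lceil N/d\rceil$ workers. Hence $R_0\ge x_0\lceil N/d\rceil/N$.

Now fix $s\ge1$. Choose $i$ uniformly at random, and give the workers of $H_i$ the ranks $0,\dots,d-1$ in uniformly random order. Let the worker of rank $k$ complete exactly stages $0,\dots,k$, and let workers outside $H_i$ complete all stages. Exactly $t$ workers miss stage $t$, so decoding succeeds.

Keep the derivatives $g_i(l)$ in blocks $s,\dots,d-1$ free, and set the others to zero. Only uploads of $H_i$ from stages $t\ge s$ can be nonzero. Comparing dimensions and taking expectations gives

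$$\sum_{t\ge s}(d-t)R_t\ \ge\ \sum_{t\ge s}x_t. \tag{4}$$

Put $\omega_1=1/(d-1)$ and $\omega_s=1/(d-s)-1/(d-s+1)$ for $s\ge2$. These weights are positive and satisfy $\sum_{s=1}^t\omega_s=1/(d-t)$. Multiplying (4) by $\omega_s$ and summing yields $\sum_{t\ge1}R_t\ge\sum_{t\ge1}x_t/(d-t)$. ∎

The bound is a sum over blocks, which leads to a single-block problem.

**Problem 2 (Compression at Minimum Computation).** Find the supremum $m^*(N,d,s)$ of $L/R$ over linear codes for $L$ coordinates that tolerate $s$ stragglers, with at most $(s+1)L$ evaluations and $R$ uploaded symbols per worker.

Every derivative must be evaluated by at least $s+1$ workers, since otherwise all of them could straggle. The budget in Problem 2 is therefore the smallest possible, and it forces each derivative to be evaluated exactly $s+1$ times. Theorem 1 gives $m^*\le d-s$. Lemma 1 shows that $m^*$ is at least the order of any base code.

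## V. Solutions

### A. Optimal Solution

The construction uses two classical facts. Every permutation is a product of two involutions, and two registers can be swapped in place by temporarily storing their sum.

**Theorem 2 (Optimal Solution of Problem 2).** Let $1\le s<d$. If $d\mid N$ or $N\ge7d$, then a base code of tolerance $s$ and order $d-s$ exists. Hence $m^*(N,d,s)=d-s$.

*Proof.* Put $m=d-s$. We construct labels satisfying Lemma 2.

Call a window *standard* if its nodes are distinct, $s$ of its vectors are zero, and the others are nonzero multiples of the $m$ different unit vectors. The $s$ workers with zero vectors, together with each other worker in turn, serve all coordinates. If $d\mid N$, choose distinct nodes and repeat such a pattern of vectors periodically.

Suppose from now on that $N\ge7d$ and $r=N\bmod d\ne0$. Write workers $1,\dots,N$ in rows of length $d$. Number the columns $1,\dots,d$ and identify them with $\mathbb Z_d$. We use the first seven rows to shift a standard pattern by $r$ columns.

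*Step 1: Columns.* The orbits of $j\mapsto j+r$ have a common length $p$. Write $s=kp+t$ with $1\le t\le p$. Let $X$ consist of $\{0,r,\dots,(t-1)r\}$ and $k$ full orbits not containing $0$. Let $a$ be the last column, so that $a\equiv0$, and let $b\equiv tr$. With $P=X\setminus\{a\}$, we have

$$|P|=s-1,\qquad X=P\cup\{a\},\qquad X+r=P\cup\{b\}.$$

Define $O=\mathbb Z_d\setminus(P\cup\{a,b\})$ and $Y=\mathbb Z_d\setminus(X+r)$. Index the $m$ unit vectors by the columns outside $X$, and put $u_j=e_j$ for $j\in O$.

- If $a\ne b$, then $Y=O\cup\{a\}$. Put $f=e_b$ and $u_a=2f$.
- If $a=b$, then $Y=O$. Put $f=0$.

In both cases, the vectors $u_j$, $j\in Y$, are nonzero multiples of the $m$ different unit vectors. So there is a permutation $\pi$ of $Y$ such that $u_{\pi j}$ is a multiple of $e_{j-r}$.

Write $\pi=\sigma\rho$, where $\sigma$ and $\rho$ are involutions and $\sigma$ fixes $a$ if $a\in Y$. To do so, identify each cycle of $\pi$ with a cyclic group on which $\pi h=h+1$, placing $a$ at $0$ in its cycle. Then take $\sigma h=-h$ and $\rho h=-h-1$.

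*Step 2: Labels.* Choose distinct numbers $\beta_j$ for $j\in P$, and let $Z(z)=\prod_{j\in P}(z-\beta_j)$. In rows 1–7, every worker in column $j\in P$ receives the label $(\beta_j,0)$. Every other worker receives a node that no one else uses.

In rows 1–7, a worker outside the columns $P$ has vector $v_n=Z(\alpha_n)w_n$, where the *point* $w_n$ is given below. Here $[\,\cdot\,]$ is the indicator of a condition. If $a=b$, that column follows the entries listed under $b$.

| Row | Column $j\in O$ | Column $b$ | Column $a$ |
|---|---|---|---|
| 1 | $u_j$ | $f$ | $0$ |
| 2 | $f+u_j$ | $f$ | $2f$ |
| 3 | $2f+u_j$ | $f$ | $2f$ |
| 4 | $2f+u_{\sigma j}+[j<\sigma j]\,u_j$ | $0$ | $2f$ |
| 5 | $u_{\sigma j}$ | $0$ | $2f$ |
| 6 | $u_{\pi j}+[j<\rho j]\,u_{\sigma j}$ | $0$ | $u_{\pi a}$ |
| 7 | $u_{\pi j}$ | $0$ | $u_{\pi a}$ |

A worker after row 7, in column $j$, has vector $0$ if $j\in X+r$ and vector $e_{j-r}$ otherwise.

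*Step 3: Windows starting after worker $6d$.* Regard workers $1,\dots,d$ also as positions $N+1,\dots,N+d$. At every position $n\in\{6d+1,\dots,N+d\}$, the vector is zero if $n-r\in X$ modulo $d$, and a nonzero multiple of $e_{n-r}$ otherwise. For $n>N$, this follows from row 1 and $N\equiv r$. Workers with equal nodes are at cyclic distance at least $\min(d,N-6d)=d$. All these windows are therefore standard.

*Step 4: The remaining windows.* Each consists of the first $h$ columns of a row and the last $d-h$ columns of the preceding row, where $0\le h<d$. In particular, column $a$ comes from the earlier row.

Take the window's $s-1$ workers in the columns $P$, together with two other workers $n,n'$. By (2), their divided difference is

$$\frac{w_n-w_{n'}}{\alpha_n-\alpha_{n'}}.$$

Say that the window *gives* a vector $u$ if two of its points differ by a nonzero multiple of $u$. It suffices to show that it gives $u_j$ for every $j\in Y$.

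We use one observation. Suppose the window contains a point $c$, and two columns hold $c$ plus one of the pairs

$$(u,u'),\qquad(u+u',u'),\qquad(u+u',u),\qquad(u',u). \tag{5}$$

Then it gives both $u$ and $u'$.

- **Rows 1–2.** Columns $a,b$ hold $0,f$. Column $j\in O$ holds $u_j$ or $f+u_j$, which gives $u_j$.
- **Rows 2–3.** Columns $a,b$ hold $2f,f$. Column $j\in O$ holds $f+u_j$ or $2f+u_j$, which gives $u_j$.
- **Rows 3–4.** Column $a$ holds $2f$, and column $b$ holds $f$ or $0$. A column $j\in O$ fixed by $\sigma$ holds $2f+u_j$. For a pair $j<\sigma j$, column $j$ changes first, so (5) applies with $c=2f$, $u=u_j$ and $u'=u_{\sigma j}$.
- **Rows 4–5.** Columns $a,b$ hold $2f,0$. A fixed column $j\in O$ holds $2f+u_j$ or $u_j$. If both columns of a pair $j<\sigma j$ come from row 4, then (5) applies as before. Otherwise, column $j$ holds $u_{\sigma j}$ and column $\sigma j$ holds $2f+u_j$ or $u_j$. Both vectors are again given.

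In these four cases, columns $a$ and $b$ also give $u_a$ when $a\ne b$.

- **Rows 5–6 and 6–7.** Column $b$ holds $0$. The formulas listed for $O$ hold throughout $Y$, because $\sigma$ fixes $a$ and $a$ is the last column. A column $j$ fixed by $\rho$ holds $u_{\sigma j}$. For a pair $j<\rho j$, (5) applies with $c=0$, $u=u_{\sigma j}$ and $u'=u_{\sigma\rho j}$. Thus $u_{\sigma j}$ is given for every $j\in Y$.

Every window therefore satisfies Lemma 2. ∎

**Theorem 3 (Optimal Value of Problem 1).** If $d\mid N$ or $N\ge7d$, then for every $\mathbf x$,

$$U_0(\mathbf x)\le U^*(\mathbf x)\le U_0(\mathbf x)+2Nd.$$

If also $N(d-s)\mid x_s$ for all $s$, then $U^*(\mathbf x)=U_0(\mathbf x)$.

*Proof.* The lower bound is Theorem 1. For blocks $s\ge1$, apply Theorem 2 and Lemma 1.

For a coordinate of block $0$, divide the subsets among the $\lceil N/d\rceil$ workers $1,d+1,2d+1,\dots$, each of which uploads its partial sum. Using all $N$ cyclic shifts handles $N$ coordinates with $N$ evaluations and $\lceil N/d\rceil$ symbols per worker. For each of the fewer than $N$ remaining coordinates, worker $n$ sends $g_n(l)$. Summing over the blocks proves both claims. ∎

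The additive term does not depend on $L$. In the stated range, any partition optimized as in [1] thus keeps its runtime guarantee, for every straggler distribution, while its upload falls from $L$ to $U_0(\mathbf x)$ plus this term. The condition $d\ge s+m$ of [3] constrains only storage when $s\ge1$. Divisibility matters only in the block that tolerates no straggler.

### B. Approximate Solution

For the remaining parameters, we divide the workers into groups. Each group acts as one worker that stores all the data and sends several symbols. As in [11], Hall's theorem certifies a sparse generic matrix.

**Lemma 3 (Codes from Groups).** Let $1\le k\le s$. Suppose there are disjoint groups of workers $A_1,\dots,A_G$, $B_1,\dots,B_k$ and $B_0$, with respective *quotas* $k$, $1$ and $s-k$. If every $H_i$ contains at least the quota of every group, then a base code of tolerance $s$ and order $Gk$ exists. The sets $H_i$ may be arbitrary.

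*Proof.* Let $q_W$ be the quota of group $W$. Give its workers vectors $h_n\in\mathbb R^{q_W}$, any $q_W$ of which are independent. Index the coordinates by pairs $l=(\gamma,p)\in[G]\times[k]$, and attach $l$ to $A_\gamma$, $B_p$ and $B_0$. Choose $z_{l,W}\in\mathbb R^{q_W}$ for each attached group, and put $z_{l,W}=0$ for the others.

For each $i$, expand $z_{l,W}$ in the vectors $h_n$ of $q_W$ workers in $W\cap H_i$. Use the resulting coefficients for $g_i(l)$ in their uploads. Each derivative is evaluated at most $k+1+(s-k)=s+1$ times, and

$$\sum_{n\in W}y_nh_n=\sum_l g(l)z_{l,W}. \tag{6}$$

Suppose $s_W$ workers of $W$ straggle, where $\sum_Ws_W\le s$. Apply to (6) a basis of the functionals that vanish on their vectors. The master obtains at least $q_W-s_W$ equations for the $g(l)$. By varying the $z_{l,W}$, the coefficients of the coordinates attached to $W$ can be given arbitrary values.

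Consider a nonempty set $Q$ of coordinates that uses $G'$ values of $\gamma$ and $k'$ values of $p$. The number of equations from groups attached to $Q$ is at least

$$G'k+k'+(s-k)-s=(G'-1)k+k'\ge G'k'\ge|Q|.$$

By Hall's theorem, some $Gk\times Gk$ minor is a nonzero polynomial in the $z_{l,W}$. There are finitely many straggler sets, so one choice of these vectors works for all of them. ∎

**Theorem 4 (Approximate Solution of Problem 2).** For $1\le s<d\le N$ and $m_0=d-s$,

$$m^*(N,d,s)\ \ge\ \frac{s}{s+2}\,m_0-5\sqrt{m_0}.$$

*Proof.* Take $k=\min(s,\lfloor\sqrt{m_0}\rfloor)$ and $G=\lfloor(m_0-2k-2)/(k+2)\rfloor$. Then

$$Gk\ge\frac{k(m_0-3k-3)}{k+2}\ge m_0-\frac{2m_0}{k+2}-3k\ge\frac{s}{s+2}\,m_0-5\sqrt{m_0}.$$

We may assume $G\ge1$. The quotas satisfy $\sum_W(q_W+2)=s+Gk+2(G+k+1)\le d$. Since $\lceil(q_W+1)N/d\rceil\le(q_W+2)N/d$, there are integers $N_W\ge(q_W+1)N/d$ with sum $N$.

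Tijdeman [12] proved that, for positive weights $\lambda_W$ with sum one, there is a sequence in which the number of occurrences of each $W$ among the first $n$ terms differs from $\lambda_Wn$ by less than one, for all $n$. Apply this with $\lambda_W=N_W/N$, and assign workers to groups by the first $N$ terms.

At $n=N$ the counts are exactly $N_W$, so the periodic extension obeys the same bound. Every window therefore contains more than $dN_W/N-2\ge q_W-1$ workers of $W$. Lemmas 3 and 1 complete the proof. ∎

### C. Analysis of the Approximate Solution

The following converse counts short linear relations, in the spirit of the rate bound for locally repairable codes [13].

**Theorem 5 (Cost of Minimum Computation).** If $s<d<N$, then

$$m^*(N,d,s)\le\Bigl(1-\frac1{2s+2}\Bigr)N. \tag{7}$$

Consequently, for every $s\ge1$,

$$1+\frac1{2s+1}\ \le\ \limsup_{d\to\infty}\ \sup_{N\ge d}\ \frac{d-s}{m^*(N,d,s)}\ \le\ 1+\frac2s.$$

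*Proof.* Take a code feasible for Problem 2. Let $\mathbf c_{i,l}$ be the vector of all uploads when $g_i(l)=1$ and the other derivatives vanish. It is nonzero at no more than $s+1$ workers.

Let $V$ be the span of these vectors, and let $V_0$ be the span of the differences $\mathbf c_{i,l}-\mathbf c_{i',l}$. Decodability means that $\mathbf c_{i,l}\mapsto e_l$ defines a linear map from $V$ onto $\mathbb R^L$. This map vanishes on $V_0$, so $\dim V\ge L+\dim V_0$.

Let $\delta_n\le R$ be the dimension of the projection of $V$ on worker $n$. Then $\dim V\le\sum_n\delta_n$. Since $d<N$, worker $n$ misses some subset $i'$, and every $\mathbf c_{i',l}$ vanishes at $n$. Hence $V_0$ has the same projection on $n$ as $V$.

Choose a basis of $V_0$ consisting of differences. At least $\delta_n$ basis vectors are nonzero at worker $n$, and each is nonzero at no more than $2s+2$ workers. Thus $\sum_n\delta_n\le(2s+2)\dim V_0$, and

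$$L\le\Bigl(1-\frac1{2s+2}\Bigr)\sum_n\delta_n\le\Bigl(1-\frac1{2s+2}\Bigr)NR.$$

This proves (7). Taking $N=d+1$ gives the lower bound on the limit, and Theorem 4 gives the upper bound. ∎

Theorem 5 shows that Theorem 2 cannot extend to all $d$, and that the loss in Theorem 4 has the right worst-case order in $s$.

### D. Other Placements

Suppose now that each of $K$ subsets is held by an arbitrary set $H_i$ of $d$ workers. With unrestricted computation, the optimal compression factor is always $d-s$ [5]. At minimum computation, it depends on the placement. Here we count total evaluations and make no claim about balance. The second part below adapts the sampling argument of Katz and Trevisan [14].

**Theorem 6 (Arbitrary Placements).** Put $\Lambda=\ln(KN)$ and $m_0=d-s$.

1. If $s/\Lambda\to\infty$ and $m_0/\Lambda^2\to\infty$, then every placement has a base code of order $(1-o(1))m_0$.
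2. Let $N=2d$, and let every $d$-set of workers occur as some $H_i$. Every linear code that evaluates each derivative at most $s+1\le d$ times satisfies $L/R\le4d\,((s+1)/d)^{1/(s+1)}$. For fixed $s$, this is $o(d)$.

*Proof.* For the first part, fix $0<\varepsilon<1/3$. Choose $k\le s$ with $k/\Lambda\to\infty$ and $k\Lambda/m_0\to0$, and put $G=\lfloor(1-3\varepsilon)m_0/k\rfloor$. Assign the workers to groups independently. Each $A_\gamma$ has probability $(1+\varepsilon)k/d$, each $B_p$ with $p\ge1$ has probability $2\Lambda/d$, and $B_0$ has the remaining probability.

Eventually, the expected number of workers of $H_i$ outside $B_0$ is at most $(1-\varepsilon)m_0$, so these probabilities are valid. The quota of $B_0$ is met if that number is at most $m_0$. By Chernoff bounds, $H_i$ misses the quota of $A_\gamma$ with probability $e^{-\Omega(k)}$ and that of $B_0$ with probability $e^{-\Omega(m_0)}$. It misses $B_p$ with probability at most $e^{-2\Lambda}$. There are at most $KN=e^\Lambda$ such events, so some assignment avoids them all. Apply Lemma 3 and let $\varepsilon\to0$.

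For the second part, define $\mathbf c_{i,l}$ as in Theorem 5 and fix $l$. Every set of at most $d$ workers is avoided by some $H_i$. We can therefore greedily select at least $d/(s+1)$ vectors $\mathbf c_{i,l}$ supported on disjoint sets of workers.

Sample each worker independently with probability $p=((s+1)/d)^{1/(s+1)}$. The sample $S$ contains one of these supports with probability at least $1-1/e>1/2$. Vectors belonging to different coordinates are linearly independent, so this happens for at most $R|S|$ coordinates. Taking expectations gives $L/2\le RpN$. ∎

## VI. Numerical Results

The values in this section come from the formulas above; no simulation is involved. The table shows the costs per worker and per coordinate for $N=100$, $d=14$ and $s=2$.

| Scheme | Evaluations | Uploaded symbols |
|---|---|---|
| Gradient coding [2], as used in [1] | $3$ | $1$ |
| Ye and Abbe [3], $m=2$ | $4$ | $1/2$ |
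| Ye and Abbe [3], $m=12$ | $14$ | $1/12$ |
| Theorem 2 | $3$ | $1/12$ |

Next, let $d=N$, and let the cycle times follow a fixed shifted-exponential distribution with rate $\mu$ and shift $t_0>0$. Write $t_n=\mathbb E[T_{(n)}]$ for $n\in[N]$. The closed-form partition of [1, Theorem 2] satisfies

$$x_s=\frac{x_0t_N}{\mu s(s+1)t_{N-s}t_{N+1-s}}\le\frac{Lt_N}{\mu t_0^2s(s+1)}\qquad(s\ge1).$$

Since $t_N=O(\log N)$,

$$NU_0(\mathbf x)=L+\sum_{s=1}^{N-1}\frac{s\,x_s}{N-s}=L\Bigl(1+O\Bigl(\frac{\log^2N}{N}\Bigr)\Bigr).$$

Up to rounding terms independent of $L$, the whole cluster then uploads about one gradient instead of $N$.

## VII. Conclusion

We determined the minimum upload of linear block coordinate gradient coding at unchanged computation when $d\mid N$ or $N\ge7d$. In this range, every block of positive tolerance meets the computation and communication lower bounds together. For the other cyclic parameters, the worst-case communication penalty is $1+\Theta(1/s)$ as $d\to\infty$. The exact optimum there remains open, and we do not claim that the constant $7$ is the best possible.
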